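\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\hG}{\widehat{G}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\hE}{\widehat{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\be}{be}

\title{Time-invariant backward errors for the scaling and squaring\\
approximation of a finite horizon Gramian}
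\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, the truncation error of the Stillfjord--Tronarp method for the
matrix exponential and the Cholesky factor of a finite horizon Gramian $G(A,B)$
is analyzed in the spectral norm. The existing backward error analysis relies
on time-dependent perturbations in an enlarged problem. It is shown here that
the approximation is exactly $G(A+\Delta A,B+\Delta B)$, with constant
perturbations below a prescribed relative tolerance, once
$\log_2(n^2+n\norm{A})+O(1)$ doublings are used. Here $n$ is the dimension of
$A$, and the explicit $O(1)$ term depends only on the tolerance and the Pad\'e
degree. No assumption on stability, controllability or conditioning is needed.
For sufficiently small tolerances, relative error bounds for all eigenvalues
follow, and also for the Cholesky factor if the pair is controllable. Lower
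bounds show that the dependence on $n$ cannot be removed, and that the original
parameter choice can leave a time-invariant backward error above $10^{-6}$.
A weaker, mixed forward-backward result with a constant perturbation is proved
under a dimension-free condition. In double precision, this condition is less
restrictive than the original one for all degrees from $2$ to $21$.
Rounding errors are not considered.
\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ and $0\ne B\in\R^{n\times m}$. The subject of this
article is the simultaneous approximation of
\begin{equation}\label{eq:gramian}
\Phi(A)=e^A \qquad\text{and}\qquad
G(A,B)=\int_0^1 e^{At}BB^*e^{A^*t}\dif t .
\end{equation}
Stillfjord and Tronarp~\cite{ST} have extended the scaling and squaring method
so that, along with an approximation $\hPhi$ of $e^A$, it returns a Cholesky
factor $\widehat U$ of an approximation $\hG$ of $G(A,B)$. The method has two
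parameters: the degree $q$ of a diagonal Pad\'e approximant and the number $s$
of doublings.

Their main result \cite[Theorem~3.4]{ST} concerns $q\le 21$ and the unit
round-off $u=2^{-53}$. It states that if $\norm{A}\le 2^s\eta_q$, for certain
numerically determined thresholds $\eta_q$, then
\begin{equation}\label{eq:lifted}
\hG=\int_0^1 e^{At+\Delta A(t)}\big(B+\Delta B(t)\big)
\big(B+\Delta B(t)\big)^*e^{(At+\Delta A(t))^*}\dif t
\end{equation}
for functions that satisfy $\sup_t\norm{\Delta A(t)}\le u\norm{A}$ and
$\sup_t\norm{\Delta B(t)}\le u\norm{B}$. As in \cite{Higham2005}, this is a
statement about the approximant in exact arithmetic. The same is true of all
results below. Throughout, $\norm{\cdot}$ is the spectral norm,
$\norm{\cdot}_F$ the Frobenius norm, $\rho$ the spectral radius and $\preceq$
the Loewner order.

\subsection{Limitations of time-dependent perturbations}
The right-hand side of \eqref{eq:lifted} is in general not the Gramian of a
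nearby time-invariant system. This formulation was adopted because a backward
error for $G$ itself seemed to be out of reach \cite[Section~3.1]{ST}. The
distinction matters for the small eigenvalues of $G$, which are the reason for
working with Cholesky factors in the first place. For example, let $S$ be the
lower shift matrix, $Se_j=e_{j+1}$ for $j<n$ and $Se_n=0$. The last diagonal
entry of $G(S,e_1)$ is $1/((2n-1)(n-1)!^2)$. It is annihilated by the
perturbation $\Delta B(t)=-e_nt^{n-1}/(n-1)!$, whose norm is below $2^{-53}$ as
soon as $n\ge20$. Thus \eqref{eq:lifted} does not control the relative error in
the small eigenvalues, the determinant or the inverse.

\subsection{Contribution}
The aim is to obtain a backward error for $G$ itself, for the same approximant.
For every $q\ge1$ and every tolerance $0<u\le10^{-2}$, a threshold $\zeta_q$ is
defined by the elementary inequality \eqref{eq:zeta}. For $u=2^{-53}$ it
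satisfies $\zeta_{13}\ge4.1$, whereas $\eta_{13}=1.5$. The main result,
Theorem~\ref{thm:main}, implies that if
\begin{equation}\label{eq:simple-rule}
2^s\zeta_q\ \ge\ \tfrac52n^2+\tfrac32(n+1)\norm{A},
\end{equation}
then there are constant real matrices $\Delta A$ and $\Delta B$ with
\begin{equation}\label{eq:classical}
\hG=G(A+\Delta A,B+\Delta B),\qquad
\norm{\Delta A}\le u\norm{A},\qquad \norm{\Delta B}\le u\norm{B},
\end{equation}
and $\norm{e^{A+\Delta A}-\hPhi}\le u\norm{\hPhi}$. Nothing else is assumed
about $(A,B)$. Three further results complete the picture.
\begin{itemize}
\item Under the dimension-free condition $\norm{A}\le2^s\zeta_q$, there is one
matrix $\tA$ with $\norm{\tA-A}\le u\norm A$ such that $\hPhi=e^{\tA}$ and
$\hG$ is within normwise relative distance $u$ of $G(\tA,B)$. If also
$\norm{2^{-s}A}\le3$, the remaining error can be moved into a constant symmetric
perturbation of $BB^*$ (Theorem~\ref{thm:dimension-free}). These bounds are of
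order $2q$ in $\norm{2^{-s}A}$, while bounds of the form \eqref{eq:lifted} are
limited to order $q+1$.
\item Under a condition that involves only the minimal polynomial of $A$, and
for sufficiently small $u$, the relative error of $\hG$ is bounded in the
Loewner order. The bound does not involve the condition number of $G$
(Theorem~\ref{thm:forward}).
\item Condition \eqref{eq:simple-rule} asks for more doublings than \cite{ST}
does, for $q=13$ at most $\lceil\log_2(10n)\rceil$ more. An increase is
unavoidable, since \eqref{eq:classical} can fail for the parameters of
\cite{ST}. If $u<1/(9n^2)$, then the coefficient of $\norm A$ in
\eqref{eq:simple-rule} must be at least of order $n$ for fixed $q$
(Theorem~\ref{thm:lower-norm}). If $q\ge2$, $n$ is large and $u$ is small, then
the term $n^2$ cannot be replaced by one of lower order than $n^{2-1/q}$
(Theorem~\ref{thm:lower-dim}).
\end{itemize}

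The proof of \eqref{eq:classical} has three steps. The method commutes with
changes of state coordinates, so it may be analyzed in coordinates where the
Gramian is the identity. In such coordinates the norm of the state matrix is a
Markov constant for exponential sums, and is bounded in terms of its
eigenvalues however ill-conditioned the change of coordinates is. The resulting
Loewner bound is finally converted into a congruence close to the identity,
which is absorbed into the data.

The method is recalled in Section~\ref{sec:sketch}. Backward and forward errors
are treated in Sections~\ref{sec:backward} and~\ref{sec:forward}, and the lower
bounds in Section~\ref{sec:lower}. Section~\ref{sec:design} describes the
consequences for parameter selection, and Section~\ref{sec:conclusions}
concludes.

\subsection{Related work}
The choice of scaling parameters by means of a power series for the backward
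error follows Higham~\cite{Higham2005}. The other work on which the analysis
draws falls into two groups.

\paragraph{Unfactored Gramians.}
Van Loan~\cite{VanLoan} obtains $G$ from the exponential of a block triangular
matrix. Al-Mohy~\cite{AlMohy}, extending \cite{AlMohyHigham}, gives a blockwise
backward error analysis for such exponentials. Applied to Van Loan's matrix, it
yields constant perturbations of $A$ and of the product $BB^*$. The perturbed
product need not be semi-definite or of rank at most $m$, so no perturbation of
$B$ and no Cholesky factor results. The last assertion of
Theorem~\ref{thm:dimension-free} is the counterpart of that result for the
approximant of \cite{ST}, and the term $\kappa_0$ below is the one that appears
in \cite{AlMohy}. The quasi-backward analysis of \cite{LiZhangZhang} perturbs
the Lyapunov operator rather than the pair $(A,B)$. The identity
\eqref{eq:quadratic} expresses the conservation of quadratic invariants by
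Gauss methods \cite{Cooper}; see \cite{Bertram} for Runge--Kutta quadrature of
Gramians.

\paragraph{Inequalities for exponential sums.}
An endpoint inequality of K\'os~\cite{Kos} is used, with the constant of
Denisov and Erd\'elyi \cite[Section~1]{Erdelyi}. The passage to a Markov
inequality through the triangular form of differentiation is modelled on the
half-line arguments in \cite{BEZ,Erdelyi}. The need for about $n^2$ equal steps
parallels the theorem of Coppersmith and Rivlin~\cite{CR} on polynomials at
equally spaced points. The small-time expansion of Gramian minors used in
Section~\ref{sec:lower} is known; see \cite{TZ} and the references therein.

\section{Sketch of the method}\label{sec:sketch}
In this section, the approximant of \cite{ST} is recalled and two identities
for its coefficients are derived. The abbreviations
\[
p=2^s,\qquad A_s=A/p,\qquad Q=BB^*,\qquad a_q=\frac{q!}{(2q)!},\qquad
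c_q=\frac{a_q^2}{2q+1}
\]
are used from now on. The diagonal Pad\'e approximant of $e^z$ is
$r_q=N_q/D_q$, where
\[
N_q(z)=a_q\sum_{j=0}^q\frac{(2q-j)!}{j!\,(q-j)!}z^j,\qquad D_q(z)=N_q(-z).
\]

\subsection{The initial approximations}
Let $P_k$ be the Legendre polynomials on $[0,1]$ with $P_k(1)=1$, so that
$\int_0^1P_k^2=1/(2k+1)$. The method starts from Moore's Petrov--Galerkin
approximation \cite{Moore} of $e^{zt}$. This is the polynomial
$\hE_z(t)=\sum_{k=0}^qC_k(z)P_k(t)$ determined by
\begin{equation}\label{eq:galerkin}
\hE_z'=z\big(\hE_z-C_q(z)P_q\big),\qquad \hE_z(0)=1,
\end{equation}
which is the linear system (2.3) of \cite{ST} written as a differential
equation.

\begin{lemma}\label{lem:coefficients}
As identities between rational functions, $C_q(z)=a_qz^q/D_q(z)$,
$\hE_z(1)=r_q(z)$ and
\begin{equation}\label{eq:quadratic}
(x+y)\sum_{k=0}^{q-1}\frac{C_k(x)C_k(y)}{2k+1}=r_q(x)r_q(y)-1 .
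\end{equation}
\end{lemma}

\begin{proof}
For $z\ne0$, the differential equation in \eqref{eq:galerkin} has the unique
polynomial solution $\hE_z=C_q(z)\sum_{j=0}^qz^{-j}P_q^{(j)}$. Since
\begin{equation}\label{eq:legendre}
P_l^{(j)}(1)=\frac{(l+j)!}{j!\,(l-j)!}=(-1)^{l-j}P_l^{(j)}(0),
\qquad 0\le j\le l,
\end{equation}
the values of $\hE_z$ at $0$ and $1$ are $C_qD_q/(a_qz^q)$ and
$C_qN_q/(a_qz^q)$. This gives the first two identities. For the third, integrate
$(\hE_x\hE_y)'$ over $[0,1]$, using \eqref{eq:galerkin} and orthogonality.
\end{proof}

\subsection{The doubling recursion}
The initial values are $\hPhi_0=r_q(A_s)$ and $\hG_0=Y_q/p$, where
\[
Y_l=\sum_{k=0}^l\frac{C_k(A_s)\,Q\,C_k(A_s)^*}{2k+1}.
\]
The updates $\hG_{k+1}=\hG_k+\hPhi_k\hG_k\hPhi_k^*$ and $\hPhi_{k+1}=\hPhi_k^2$
are then carried out $s$ times, the former on Cholesky factors by means of QR
decompositions. The outcome is
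\begin{equation}\label{eq:output}
\hPhi=r_q(A_s)^p,\qquad
\hG=\widehat U^*\widehat U=\frac1p\sum_{j=0}^{p-1}r_q(A_s)^j\,Y_q\,r_q(A_s^*)^j .
\end{equation}
For every invertible $T$, it follows from \eqref{eq:gramian} and
\eqref{eq:output} that
\begin{equation}\label{eq:equivariance}
G(TAT^{-1},TB)=TG(A,B)T^*,\qquad \hG(TAT^{-1},TB)=T\hG(A,B)T^*,
\end{equation}
where $q$ and $s$ are kept fixed.

\section{Backward error analysis}\label{sec:backward}
In this section, a dimension-free estimate is proved first. It is then applied
in coordinates adapted to the Gramian, which leads to the main theorem.

Fix $q\ge1$ and $0<u\le10^{-2}$. Let $\zeta=\zeta_q$ be the largest number in
$(0,\sqrt{2q-1}\,]$ such that
\begin{equation}\label{eq:zeta}
2c_q\zeta^{2q}\big(2q+2+(1+2\zeta)e^{\zeta}\big)\le u .
\end{equation}
Values for double precision are given in Table~\ref{tab:thresholds}. Put
\[
\varepsilon=\tfrac32c_q\zeta^{2q},\qquad \tilde\zeta=(1+\varepsilon)\zeta,\qquad
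\delta=\varepsilon\big(2q+1+(1+2\tilde\zeta)e^{\tilde\zeta}\big).
\]
The bracket in \eqref{eq:zeta} exceeds both $5$ and $3\zeta$, so
$\varepsilon\le0.15u$ and $\varepsilon\zeta\le0.25u$. Moreover,
$(1+2\tilde\zeta)e^{\tilde\zeta}\le
e^{\varepsilon+\varepsilon\zeta}(1+2\zeta)e^\zeta$. Hence
\begin{equation}\label{eq:constants}
\varepsilon\le0.15u,\qquad
(2q+1)\varepsilon\le\varepsilon+\delta\le\tfrac34e^{0.4u}u\le0.8u .
\end{equation}

\begin{table}[t]
\centering\small
\caption{The thresholds $\eta_q$ of \cite[Table~1]{ST} and lower bounds for
$\zeta_q$ when $u=2^{-53}$. The latter are verified by substitution into
\eqref{eq:zeta}.}\label{tab:thresholds}
\medskip
\begin{tabular}{c|ccccccc}
$q$       &1&2&3&4&5&6&7\\\hline
$\eta_q$  &1.8e-8&2.4e-5&6.7e-4&5.3e-3&0.021&0.060&0.13\\
$\zeta_q$ &1.1e-8&2.7e-4&9.2e-3&5.7e-2&0.18&0.40&0.72\\
\multicolumn{8}{c}{}\\
$q$       &8&9&10&11&12&13&14\\\hline
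$\eta_q$  &0.24&0.41&0.62&0.89&1.2&1.5&1.9\\
$\zeta_q$ &1.1&1.6&2.2&2.8&3.4&4.1&4.8\\
\multicolumn{8}{c}{}\\
$q$       &15&16&17&18&19&20&21\\\hline
$\eta_q$  &2.4&2.9&3.4&4.0&4.6&5.2&5.8\\
$\zeta_q$ &5.3&5.5&5.7&5.9&6.0&6.2&6.4
\end{tabular}
\end{table}

\subsection{A dimension-free estimate}
For power series in one or two variables, write
$\abs{f}_\theta=\sum_k\abs{f_k}\theta^k$ and
$\abs{\phi}_\theta=\sum_{i,j}\abs{\phi_{ij}}\theta^{i+j}$. These norms are
submultiplicative.

\begin{lemma}\label{lem:scalar}
The polynomial $W=N_qD_q$ has no zeros in $\abs z\le\zeta$. Let
$\ell(z)=z+F(z)$ be the branch of $\log r_q(z)$ with $\ell(0)=0$, and let
$\psi(z)=\sqrt{c_q}\,z^qW(z)^{-1/2}$. Then $F$ is odd,
$C_q=\sqrt{2q+1}\,\psi e^{\ell/2}$, and
\[
\abs{F'}_\zeta\le(2q+1)\varepsilon,\qquad \abs{F(z)/z}_\zeta\le\varepsilon,
\qquad \abs{\psi}_\zeta^2\le\varepsilon .
\]
\end{lemma}

\begin{proof}
The classical expansion of the squared modulus of a spherical Hankel function
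\cite[\S10.49(iv)]{DLMF} reads, in the present notation,
\[
W(z)=\sum_{j=0}^q(-1)^jw_jz^{2j},\qquad
w_j=a_q^2\,\frac{(2q-j)!\,(2q-2j)!}{j!\,(q-j)!^2}.
\]
Here $w_0=1$ and, for $0\le j<q$,
\[
\frac{w_{j+1}}{w_j}=\frac{q-j}{2(j+1)(2q-j)(2q-2j-1)}\le\frac1{4(2q-1)} .
\]
Indeed, equality holds for $j=0$, and otherwise $q-j\le2q-2j-1$ and
$(j+1)(2q-j)\ge2(2q-1)$. As $\zeta^2\le2q-1$, it follows that
$\abs{W-1}_\zeta<\sum_{j\ge1}4^{-j}=1/3$. Thus $W$ has no zeros in the disc, and
the binomial series gives $\abs{W^{-1}}_\zeta\le3/2$ and
$\abs{W^{-1/2}}_\zeta^2\le3/2$. The bound for $\psi$ follows, and the formula
for $C_q$ is due to $D_q^{-2}=r_q/W$.

The function $F$ is odd because $r_q(-z)=1/r_q(z)$. The polynomial
$WF'=N_q'D_q-N_qD_q'-W$ has degree $2q$, and it is $O(z^{2q})$ because
$F(z)=O(z^{2q+1})$. It therefore equals its leading term, so that
\begin{equation}\label{eq:Fprime}
F'(z)=(-1)^{q+1}(2q+1)c_q\,z^{2q}/W(z).
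\end{equation}
This gives the bound for $F'$, and termwise integration gives the one for $F$.
\end{proof}

Whenever $\rho(A_s)\le\zeta$, define
\[
\tA=p\,\ell(A_s)=A+pF(A_s),\qquad \tG=G(\tA,B).
\]
Then $\hPhi=e^{\tA}$, and $\tA-A$ is the backward error of \cite{Higham2005}.
For a function $\phi(x,y)$ that is analytic near the closed bidisc of radius
$\rho(A_s)$, let
\[
\phi[X]=\sum_{i,j}\phi_{ij}A_s^iX(A_s^*)^j .
\]
Left and right multiplications commute, so
$(\phi_1\phi_2)[X]=\phi_1[\phi_2[X]]$. If $\norm{A_s}\le\theta$, then
$\norm{\phi[X]}\le\abs\phi_\theta\norm X$. The error $\hG-\tG$ is described by
the symmetric functions
\begin{equation}\label{eq:kappa}
\kappa_0=\frac{F(x)+F(y)}{x+y},\qquad
\kappa_1=\psi(x)\psi(y)\frac{\omega/2}{\sinh(\omega/2)},\qquad
\text{where }\omega=\ell(x)+\ell(y).
\end{equation}

\begin{proposition}\label{prop:representation}
It holds that $\abs{\kappa_0}_\zeta\le(2q+1)\varepsilon$ and
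$\abs{\kappa_0+\kappa_1}_{\min(\zeta,3)}\le\delta$. If $\rho(A_s)\le\zeta$, then
\begin{equation}\label{eq:representation}
\hG=\tG+\kappa_0[\tG]+\frac{C_q(A_s)\,\Sigma\,C_q(A_s)^*}{2q+1},\qquad
\Sigma=\frac1p\sum_{j=0}^{p-1}e^{\tA j/p}Qe^{\tA^*j/p}.
\end{equation}
If also $\rho(A_s)\le3$, then the last term of $\hG$ equals $\kappa_1[\tG]$.
\end{proposition}

\begin{proof}
For odd $k$, the quotient $(x^k+y^k)/(x+y)$ consists of $k$ monomials with
coefficients $\pm1$. Hence
$\abs{\kappa_0}_\zeta=\abs{F'}_\zeta\le(2q+1)\varepsilon$. Let
$\theta=\min(\zeta,3)$ and $\xi=(1+\varepsilon)\theta\le3.01$, so that
$\abs{\omega/2}_\theta\le\xi$. The Taylor coefficients of $z/\sin z$ are the
moduli of those of $z/\sinh z$. Therefore
\[
\abs{\kappa_1}_\theta\le\frac{\varepsilon\xi}{\sin\xi}
\le\frac{\varepsilon\pi}{\pi-\xi}\le\varepsilon(1+2\xi)e^\xi .
\]
The last step holds because $(1+2\xi)e^\xi(\pi-\xi)$ is log-concave and at least
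$\pi$ at $\xi=0$ and $\xi=3.01$. Since $\xi\le\tilde\zeta$, both bounds are
proved.

Next, $\tG=g[Q]$ and $\Sigma=g_p[Q]$, where
\[
g_p=\frac1p\sum_{j=0}^{p-1}e^{j\omega},\qquad
g=\int_0^1e^{p\omega t}\dif t=g_p\,\frac{e^\omega-1}{\omega}.
\]
By \eqref{eq:quadratic} and \eqref{eq:output}, $\hG=\hat g[Q]$ with
\[
\hat g=g_p\Big(\frac{e^\omega-1}{x+y}+\frac{C_q(x)C_q(y)}{2q+1}\Big)
=(1+\kappa_0)g+\frac{C_q(x)C_q(y)}{2q+1}\,g_p .
\]
This is \eqref{eq:representation}. On the bidisc of radius $\theta$, the last
summand equals $\psi(x)\psi(y)e^{\omega/2}g_p=\kappa_1g$.
\end{proof}

\begin{theorem}\label{thm:dimension-free}
Let $\norm A\le2^s\zeta_q$. Then
\[
\hPhi=e^{\tA},\qquad \norm{\tA-A}\le\varepsilon\norm A,\qquad
\norm{\hG-G(\tA,B)}\le\delta\norm{G(\tA,B)},
\]
where $\varepsilon+\delta<u$. If in addition $\norm{2^{-s}A}\le3$, then there is
a constant symmetric matrix $\Delta Q$ with
$\norm{\Delta Q}\le\delta\norm{BB^*}$ and
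\[
\hG=\int_0^1e^{\tA t}(BB^*+\Delta Q)e^{\tA^*t}\dif t .
\]
\end{theorem}

\begin{proof}
The bound for $\tA-A$ is immediate from Lemma~\ref{lem:scalar}. For a unit
vector $w$, let $f(t)=B^*e^{\tA^*t}w$. With $L^2=L^2(0,1)$, it holds that
$\norm f_{L^2}^2=w^*\tG w\le\norm{\tG}$ and
$\norm{f'}_{L^2}^2\le\norm{\tA}^2\norm{\tG}$. As in Gallagher's
lemma~\cite{Gallagher}, the fundamental theorem of calculus gives
\[
\frac1p\norm{f(j/p)}^2\le\int_{j/p}^{(j+1)/p}
\Big(\norm{f(t)}^2+\frac2p\norm{f(t)}\,\norm{f'(t)}\Big)\dif t .
\]
Summing over $j$ and using the Cauchy--Schwarz inequality and
$\norm{\tA}\le p\tilde\zeta$ shows that
$\norm\Sigma\le(1+2\tilde\zeta)\norm{\tG}$. By Lemma~\ref{lem:scalar},
$\norm{C_q(A_s)}^2\le(2q+1)\varepsilon e^{\tilde\zeta}$. Insertion into
\eqref{eq:representation} yields $\norm{\hG-\tG}\le\delta\norm{\tG}$. For the
last assertion, take $\Delta Q=(\kappa_0+\kappa_1)[Q]$, for which
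$\hG=g[Q+\Delta Q]$.
\end{proof}

\begin{remark}\label{rem:order}
Theorem~\ref{thm:dimension-free} gives errors of order $2q$ in $\norm{A_s}$. No
analysis within the formulation \eqref{eq:lifted} can exceed order $q+1$ in
general. Take $s=0$, $n=q+2$ and $(A,B)=(\sigma S,e_1)$ with $0<\sigma\le1$.
Then $\hG$ has rank at most $q+1$, and hence a unit null vector $w$. If
\eqref{eq:lifted} holds with relative perturbations of size $\beta\le1$, then
$w^*e^{At+\Delta A(t)}(B+\Delta B(t))=0$ almost everywhere, so
$w^*G(A,B)w=O(\beta^2)$. However, \eqref{eq:equivariance} with
$T=\diag(1,\sigma,\dots,\sigma^{q+1})$ gives
$G(A,B)\succeq\sigma^{2q+2}\lambda_{\min}(G(S,e_1))\I$. Thus
$\beta\ge c\,\sigma^{q+1}$, with $c>0$ depending only on $q$.
\end{remark}

\subsection{The state matrix in normalized coordinates}
For $\Lambda=(\lambda_1,\dots,\lambda_d)\in\mathbb C^d$, let
$\mathcal E(\Lambda)$ be the space of solutions of
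$\prod_j(\frac{\mathrm d}{\mathrm dt}-\lambda_j)f=0$, with the inner product of
$L^2$. Let $K_0(\Lambda)$ and $K_1(\Lambda)$ be the squared norms of the
functionals $f\mapsto f(0)$ and $f\mapsto f(1)$ on this space.

\begin{lemma}\label{lem:endpoint}
With $x_\pm=\max(\pm x,0)$,
\[
K_0(\Lambda)\le\frac{\pi^2}4d^2+2\sum_j(\re\lambda_j)_-,\qquad
K_1(\Lambda)\le\frac{\pi^2}4d^2+2\sum_j(\re\lambda_j)_+ .
\]
\end{lemma}

\begin{proof}
By the substitution $t\mapsto1-t$, it is enough to consider $K_0$. The case
where all $\re\lambda_j\ge0$ is the known inequality of
\cite[Section~1]{Erdelyi}, whose proof is recalled for convenience. By
\cite{LSV}, there are polynomials $H_k$ of degree at most $k$ with $H_k(0)=1$,
$H_k(1)=0$ and
\[
\max_{\abs z\le1}\abs{H_k(z)}=\Big(\sec\frac{\pi}{2k+2}\Big)^{k+1}
=1+\frac{\pi^2}{8k}+O(k^{-2}).
\]
Put $L=dk$ and $\prod_jH_k(ze^{-\lambda_j/L})=1+\sum_{l=1}^Lb_lz^l$. This
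polynomial is divisible by $\prod_j(z-e^{\lambda_j/L})$, so
$f(0)=-\sum_lb_lf(l/L)$ for $f\in\mathcal E(\Lambda)$. By Parseval's identity,
$\sum_l\abs{b_l}^2\le\pi^2d/(4k)+O(k^{-2})$. The Cauchy--Schwarz inequality and
$k\to\infty$ give $K_0\le\pi^2d^2/4$.

It remains to show that $K_0(\Lambda)\le K_0(\Lambda')+2a$ if
$\re\lambda_1=-a<0$ and $\Lambda'=(-\bar\lambda_1,\lambda_2,\dots,\lambda_d)$.
After multiplying all functions by $e^{-\mathrm it\im\lambda_1}$, it may be
assumed that $\lambda_1=-a$. Choose $h$ with $\norm h_{L^2}^2=K_0(\Lambda')$ and
$f(0)=\int_0^1fh$ on $\mathcal E(\Lambda')$, and let
$v(t)=\int_t^1e^{a(\tau-t)}h(\tau)\dif\tau$. Then $h=-v'-av$, $v(1)=0$, and
$v(0)=1$ because $e^{at}\in\mathcal E(\Lambda')$. For smooth $f$, integration by
parts gives
\[
\int_0^1f\,(-v'\mp av)=f(0)+\int_0^1(f'\mp af)\,v .
\]
The maps $f\mapsto f'-af$ on $\mathcal E(\Lambda')$ and $f\mapsto f'+af$ on
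$\mathcal E(\Lambda)$ have the same range,
$\mathcal E(\lambda_2,\dots,\lambda_d)$. The upper signs show that $v$
annihilates this range. The lower signs then show that $-v'+av$ represents
$f\mapsto f(0)$ on $\mathcal E(\Lambda)$. Consequently,
\[
K_0(\Lambda)\le\norm{v'-av}_{L^2}^2
=\norm h_{L^2}^2-4a\re\int_0^1v'\bar v=K_0(\Lambda')+2a .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:markov}
Let $(A,B)$ be controllable, let $G=G(A,B)$, and let
$\prod_{j=1}^d(A-\lambda_j\I)=0$. Then
\[
\norm{G^{-1/2}AG^{1/2}}\le\mu(\Lambda):=
\frac{\pi^2}4d^2+\sqrt2\sum_j\abs{\re\lambda_j}+\max_j\abs{\im\lambda_j}.
\]
\end{proposition}

\begin{proof}
Let $J$ be the matrix of differentiation on $\mathcal E(\Lambda)$ in an
orthonormal basis that makes it triangular, with diagonal entries $\lambda_j$.
Since $2\re\int_0^1f'\bar f=\abs{f(1)}^2-\abs{f(0)}^2$, it holds that
$J+J^*=k_1k_1^*-k_0k_0^*$ for vectors with $\norm{k_i}^2=K_i(\Lambda)$. The
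matrix $M=J-\mathrm i\diag(\im\lambda_j)$ is triangular with real diagonal, so
\[
2\norm M_F^2\le\norm{M+M^*}_F^2=\norm{J+J^*}_F^2\le K_0^2+K_1^2 .
\]
Lemma~\ref{lem:endpoint} and the triangle inequality in $\R^2$ now give
\begin{equation}\label{eq:frobenius}
\norm M_F\le\frac{\pi^2}4d^2+\sqrt2\sum_j\abs{\re\lambda_j}.
\end{equation}
Hence $\norm{f'}_{L^2}\le\mu(\Lambda)\norm f_{L^2}$ on $\mathcal E(\Lambda)$.
As $A$ is real, each component of $f(t)=B^*e^{A^*t}w$ lies in
$\mathcal E(\Lambda)$. Summing over the components gives
$\norm{G^{1/2}A^*w}\le\mu(\Lambda)\norm{G^{1/2}w}$ for all $w$, which is the
claim.
\end{proof}

This bound is needed for $\tA$ rather than for $A$, and slightly larger
constants are therefore used. Let $\lambda_1,\dots,\lambda_d$ be the zeros of
the minimal polynomial of $A$, with multiplicities, and define
\begin{equation}\label{eq:gamma}
\gamma(A)=\frac52d^2+\frac32\Big(\sum_{j=1}^d\abs{\re\lambda_j}
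+\max_j\abs{\im\lambda_j}\Big).
\end{equation}
Note that $\rho(A)\le\gamma(A)\le\frac52n^2+\frac32(n+1)\rho(A)$.

\begin{proposition}\label{prop:loewner}
Let $\gamma(A)\le2^s\zeta_q$. Then $G(A,B)$, $\tG$ and $\hG$ have the same
range, and
\begin{equation}\label{eq:loewner}
(1-\delta)\tG\preceq\hG\preceq(1+\delta)\tG .
\end{equation}
If $(A,B)$ is controllable, then also
$\norm{\tG^{-1/2}A\tG^{1/2}}\le\gamma(A)$.
\end{proposition}

\begin{proof}
Let the columns of $V$ be an orthonormal basis of the controllable subspace, so
that $AV=VA_1$ and $B=VB_1$ for a controllable pair $(A_1,B_1)$. Each of the
three matrices is of the form $VXV^*$, where $X$ is the corresponding matrix for
$(A_1,B_1)$. As $\gamma(A_1)\le\gamma(A)$, it may be assumed that $(A,B)$ is
controllable.

By \eqref{eq:constants}, $\abs{F'}_\zeta\le0.008$. Thus $\ell$ is univalent on a
disc slightly larger than $\abs z\le\zeta$, and
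\begin{equation}\label{eq:inverse}
X=\ell^{-1}(\ell(X))\qquad\text{for every matrix $X$ with }\rho(X)\le\zeta .
\end{equation}
In particular, $A$ is a polynomial in $\tA$. Hence $(\tA,B)$ is controllable,
and $\norm X_{\tG}=\norm{\tG^{-1/2}X\tG^{1/2}}$ is a submultiplicative norm.

Let $\tilde\lambda_j=p\,\ell(\lambda_j/p)$. Since $p\,\ell(z/p)-\tilde\lambda_j$
is divisible by $z-\lambda_j$, it holds that
$\prod_j(\tA-\tilde\lambda_j\I)=0$. As $F$ is odd with real coefficients,
\[
2\re F(z)=F(z)-F(-\bar z),\qquad 2\mathrm i\im F(z)=F(z)-F(\bar z).
\]
The bound on $F'$ therefore gives
$\abs{\re\tilde\lambda_j}\le1.008\abs{\re\lambda_j}$ and
$\abs{\im\tilde\lambda_j}\le1.008\abs{\im\lambda_j}$. By
Proposition~\ref{prop:markov} for the pair $(\tA,B)$,
\[
\norm{\ell(A_s)}_{\tG}\le0.99\,\theta\le(1-\varepsilon)\theta,\qquad
\text{where }\theta=\gamma(A)/p\le\zeta .
\]
It follows that $X\mapsto\ell(A_s)-F(X)$ maps the ball $\norm X_{\tG}\le\theta$
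into itself. It is a contraction there, with constant at most $\abs{F'}_\zeta$.
The fixed point satisfies $\ell(X)=\ell(A_s)$, so it equals $A_s$ by
\eqref{eq:inverse}. This proves $\norm A_{\tG}\le\gamma(A)$.

Theorem~\ref{thm:dimension-free} now applies to the pair
$(\tG^{-1/2}A\tG^{1/2},\tG^{-1/2}B)$. In view of \eqref{eq:equivariance}, it
states that $\norm{\tG^{-1/2}\hG\tG^{-1/2}-\I}\le\delta$, which is
\eqref{eq:loewner}.
\end{proof}

\subsection{Backward error of the Gramian}
By \eqref{eq:equivariance}, a congruence of the Gramian is the same as a change
of coordinates in the data. It thus remains to find a congruence between $\tG$
and $\hG$ that is close to the identity in the \emph{original} norm. The matrix
geometric mean \cite[Chapter~4]{Bhatia} of $\tG^{-1}$ and $\hG$ has this
property, whatever the condition number of $\tG$.

\begin{theorem}\label{thm:main}
Let $q\ge1$ and $0<u\le10^{-2}$, and let $s\ge0$ satisfy
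\begin{equation}\label{eq:rule}
2^s\zeta_q\ge\max\big(\norm A,\gamma(A)\big),
\end{equation}
for which \eqref{eq:simple-rule} is sufficient. Then there are
$\Delta A\in\R^{n\times n}$ and $\Delta B\in\R^{n\times m}$ such that the
approximations \eqref{eq:output} satisfy
\[
\hG=G(A+\Delta A,B+\Delta B),\qquad \norm{\Delta A}\le u\norm A,\qquad
\norm{\Delta B}\le u\norm B,
\]
and $\norm{e^{A+\Delta A}-\hPhi}\le u\norm{\hPhi}$.
\end{theorem}

\begin{proof}
On the common range of $\tG$ and $\hG$, define
\[
T=\tG^{-1/2}\big(\tG^{1/2}\hG\tG^{1/2}\big)^{1/2}\tG^{-1/2},
\]
and let $T$ be the identity on the orthogonal complement. Then $T$ is symmetric
positive definite and $T\tG T=\hG$. If $Tw=\lambda w$ for some $w\ne0$ in the
range, then $\lambda^2w^*\tG w=w^*\hG w$. By \eqref{eq:loewner}, all eigenvalues
of $T$ therefore lie between $t_-=\sqrt{1-\delta}$ and $t_+=\sqrt{1+\delta}$. In
particular, $\norm{T-\I}\le\delta$. With $T_0=T-\frac12(t_++t_-)\I$, every
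matrix $X$ satisfies
\begin{equation}\label{eq:commutator}
\norm{TXT^{-1}-X}=\norm{(T_0X-XT_0)T^{-1}}\le\frac{t_+-t_-}{t_-}\norm X
\le\frac{\delta}{1-\delta}\norm X .
\end{equation}
Set $A+\Delta A=T\tA T^{-1}$ and $B+\Delta B=TB$. By \eqref{eq:equivariance},
the Gramian of this pair is $\hG$. Moreover, $\norm{\Delta B}\le\delta\norm B$,
while Theorem~\ref{thm:dimension-free}, \eqref{eq:commutator} and
\eqref{eq:constants} give
\[
\norm{\Delta A}\le\Big(\varepsilon+\frac{(1+\varepsilon)\delta}{1-\delta}\Big)
\norm A=\frac{\varepsilon+\delta}{1-\delta}\norm A\le u\norm A .
\]
Finally, $e^{A+\Delta A}=T\hPhi T^{-1}$, and \eqref{eq:commutator} applies with
$X=\hPhi$.
\end{proof}

\section{Forward error analysis}\label{sec:forward}
In this section, $\hG$ is compared with $G=G(A,B)$. No first-order
approximation is needed, because $\tA-A$ commutes with $A$.

\begin{lemma}\label{lem:commuting}
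If $\Delta$ commutes with $A$, then
$\norm{G(A+\Delta,B)-G}\le(e^{2\norm\Delta}-1)\norm G$.
\end{lemma}

\begin{proof}
Let $f_w(t)=B^*e^{A^*t}w$, so that $\norm{f_w}_{L^2}^2=w^*Gw$. For a unit vector
$w$, the function
\[
B^*e^{(A+\Delta)^*t}w=\sum_{k\ge0}\frac{t^k}{k!}f_{(\Delta^*)^kw}(t)
\]
has $L^2$ distance at most $(e^{\norm\Delta}-1)\norm G^{1/2}$ from $f_w$. The
squared norms of the two functions thus differ by at most
$(e^{\norm\Delta}-1)(e^{\norm\Delta}+1)\norm G$.
\end{proof}

Together with Theorem~\ref{thm:dimension-free}, this shows that
\begin{equation}\label{eq:normwise}
\frac{\norm{\hG-G}}{\norm G}\le(1+\delta)e^{2\varepsilon\norm A}-1
\le e^{u(1+\norm A)}-1\qquad\text{if }\norm A\le2^s\zeta_q .
\end{equation}
This may be compared with the first-order estimate $2u(1+\norm A)$ of
\cite[(4.1b)]{ST}, which assumes $\norm A\le2^s\eta_q$. In normalized
coordinates, the same argument controls the error in every direction.

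\begin{theorem}\label{thm:forward}
Let $\gamma(A)\le2^s\zeta_q$, and suppose that $\tau=u(1+\gamma(A))\le1/5$. Then
\[
(1-\tau)G\preceq\hG\preceq(1+\tau)G .
\]
In particular, every ordered eigenvalue of $\hG$ has relative error at most
$\tau$. If $(A,B)$ is controllable, then the Cholesky factors with positive
diagonals in $G=U^*U$ and $\hG=\widehat U^*\widehat U$ satisfy
$\norm{\widehat UU^{-1}-\I}_F\le\sqrt n\,\tau$.
\end{theorem}

\begin{proof}
For the Loewner bound, it may be assumed as before that $(A,B)$ is
controllable, and by \eqref{eq:equivariance} that $\tG=\I$. Then
$\norm A\le\gamma(A)$ by Proposition~\ref{prop:loewner}, so that
$2\norm{\tA-A}\le0.3u\gamma(A)\le0.06$. Lemma~\ref{lem:commuting}, with the
roles of $A$ and $\tA$ exchanged, gives
$\nu:=\norm{G-\I}\le0.32u\gamma(A)\le0.064$. Hence
\[
\pm(\hG-G)\preceq(\delta+\nu)\I\preceq\frac{\delta+\nu}{1-\nu}G
\preceq\frac{0.8\tau}{0.936}G\preceq\tau G .
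\]
The statement on eigenvalues follows from the min-max principle.

The last claim is a standard Cholesky perturbation estimate, cf.~\cite{Sun}.
In the original coordinates, let $E=U^{-*}\hG U^{-1}-\I$, so that
$\norm E\le\tau$. Let $X(t)$ be the upper triangular Cholesky factor of $\I+tE$.
Then $X(0)=\I$ and $X(1)=\widehat UU^{-1}$, and the triangular matrix
$Z=X'X^{-1}$ satisfies $Z+Z^*=X^{-*}EX^{-1}$. Therefore
\[
\norm{X'}_F\le\norm Z_F\norm X\le
\frac{\sqrt{1+\tau}}{\sqrt2\,(1-\tau)}\norm E_F\le\sqrt n\,\tau ,
\]
and integration over $[0,1]$ completes the proof.
\end{proof}

\section{Lower bounds on the backward error}\label{sec:lower}
This section examines the two dimension-dependent terms in
\eqref{eq:simple-rule}. For fixed $q$, define the backward error after $s$
doublings by
\[
\be_s(A,B)=\inf\Big\{\max\Big(\frac{\norm{\Delta A}}{\norm A},
\frac{\norm{\Delta B}}{\norm B}\Big):\ \hG=G(A+\Delta A,B+\Delta B)\Big\},
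\]
where the perturbations are real and $\inf\emptyset=\infty$. In both examples
below $m=1$, and a principal minor of $\hG$ is too large for a Gramian of nearby
data. The controllability matrix is denoted by
$\mathcal C(M,b)=[\,b\ \ Mb\ \cdots\ M^{n-1}b\,]$.

\subsection{The term of order $n\norm A$}

\begin{theorem}\label{thm:lower-norm}
Let $q\ge1$, $n\ge1$ and $\vartheta>0$ satisfy $2n\vartheta>(q+1)^2$. Then
\[
\be_s\big(2^s\vartheta(S-2\I),e_1\big)\ge\frac1{9n^2}
\qquad\text{for all sufficiently large }s .
\]
\end{theorem}

\begin{proof}
For a Hurwitz matrix $M$, let $X(M,b)=\int_0^\infty e^{Mt}bb^*e^{M^*t}\dif t$,
which is the unique solution of $MX+XM^*=-bb^*$. Then
\begin{equation}\label{eq:cauchy}
\det X(M,b)=\frac{\abs{\det\mathcal C(M,b)}^2}
{\abs{\det(M\otimes\I+\I\otimes\overline M)}} .
\end{equation}
For diagonal $M$ this is Cauchy's determinant formula, and the general case
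follows by similarity and continuity.

Now let $M=S-2\I$, $X=X(M,e_1)$ and $\lambda=p\vartheta$. The matrix
$A_s=\vartheta M$ does not depend on $s$. Since $N_q$ has positive coefficients,
$R=r_q(A_s)$ is defined and
$\rho(R)=\abs{N_q(-2\vartheta)}/N_q(2\vartheta)<1$. By \eqref{eq:output},
\[
\lambda\hG\to Y:=\vartheta\sum_{j\ge0}R^jY_q(R^*)^j\qquad\text{as }s\to\infty .
\]
By \eqref{eq:quadratic}, $A_sY_{q-1}+Y_{q-1}A_s^*=RQR^*-Q$. Telescoping shows
that $\vartheta\sum_jR^jY_{q-1}(R^*)^j$ solves the Lyapunov equation for $X$,
and hence $Y\succeq X$. Furthermore, $\hE_z(0)=1$ means that
$\sum_k(-1)^kC_k(A_s)=\I$. As $\sum_{k=0}^q(2k+1)=(q+1)^2$, the Cauchy--Schwarz
inequality gives $Q\preceq(q+1)^2Y_q$, and so $Y\succeq\vartheta Q/(q+1)^2$.
The Lyapunov equation also gives $e_1^*X^{-1}e_1=-2\tr M=4n$. Thus all
eigenvalues of $X^{-1/2}YX^{-1/2}$ are at least $1$, and the largest is at least
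$4n\vartheta/(q+1)^2>2$. Consequently, $\det(\lambda\hG)\ge2\det X$ for large
$s$.

Suppose that $\hG=G(\lambda(M+E),b)$ with relative perturbations at most
$\beta<1/3$. Then $\norm E\le3\beta$ and $\norm b\le1+\beta$. Hence $M+E$ is
Hurwitz and $\lambda\hG\preceq X(M+E,b)$. Adding a multiple of $\I$ to the state
matrix does not change $\det\mathcal C$, so by Hadamard's inequality
\[
\abs{\det\mathcal C(M+E,b)}^2=\abs{\det\mathcal C(S+E,b)}^2
\le(1+\beta)^{2n}(1+3\beta)^{n(n-1)}\le(1+3\beta)^{n^2},
\]
whereas $\det\mathcal C(M,e_1)=1$. The singular values of
$M\otimes\I+\I\otimes M$ are at least $2$, and the perturbation changes each of
them by at most $6\beta$. Therefore \eqref{eq:cauchy} gives
\[
2\le\frac{\det X(M+E,b)}{\det X}\le\Big(\frac{1+3\beta}{1-3\beta}\Big)^{n^2}.
\]
This says that $3\beta\ge\tanh(\log2/(2n^2))$. Since $\tanh$ is concave on
$[0,\infty)$ and $\tanh(\frac12\log2)=\frac13$, it follows that
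$3\beta\ge1/(3n^2)$.
\end{proof}

Take $q=13$, $\vartheta=1/2$ and $n=200$. Then the norm of $A_s$ lies in
$[1,1.5]$, both in the spectral norm and in the $1$-norm. For large $s$, these
are precisely the values of $q$ and $s$ selected in \cite[Section~6]{ST}, and
yet $\be_s>2.7\cdot10^{-6}$. The conclusion of Theorem~\ref{thm:main} is thus
false under the hypothesis of \cite[Theorem~3.4]{ST}, even when the rank
condition $2^sq\ge n-1$ of \cite{ST} is added.

More generally, let $u<1/(9n^2)$. No condition of the form
$2^s\ge b_0+b_1\norm A$ with $0\le b_1<2n/(3(q+1)^2)$ implies
\eqref{eq:classical}, regardless of $b_0$. Indeed, $\vartheta$ can be chosen in
Theorem~\ref{thm:lower-norm} so that $3b_1\vartheta<1$, and the condition then
holds for all large $s$.

\subsection{The term of order $n^2$}
Let $G^{(k)}$ and $\hG^{(k)}$ be the exact and approximated Gramians of the pair
$(S,e_1)$ in dimension $k$.

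\begin{lemma}\label{lem:determinant}
Let $q\ge2$ and $\alpha=\frac{2c_q}{(2q)!}\binom{2q-2}{q-1}$. There are
$k_0\ge2$ and $0<\chi_0\le1$, depending only on $q$, such that
\[
\log\frac{\det\hG^{(k)}}{\det G^{(k)}}\ge\frac\alpha2\chi^{2q}
\qquad\text{whenever }k\ge k_0\text{ and }\chi:=k^2/p\le\chi_0 .
\]
\end{lemma}

\begin{proof}
The superscript $(k)$ is dropped, and implied constants depend only on $q$.
Near the origin there is a convergent expansion
$\kappa_0+\kappa_1=\sum_{i+j\ge2q}b_{ij}\ell(x)^i\ell(y)^j$. By
\eqref{eq:Fprime} and \eqref{eq:kappa}, its lowest-order coefficients are given
by
\begin{equation}\label{eq:leading}
\sum_{i+j=2q}b_{ij}x^iy^j
=c_q\Big(x^qy^q-(-1)^q\sum_{j=0}^{2q}(-1)^jx^jy^{2q-j}\Big).
\end{equation}
As $S$ is nilpotent, Proposition~\ref{prop:representation} applies and gives
$\hG=\tG+\sum b_{ij}p^{-i-j}\tA^i\tG(\tA^*)^j$. The matrix $\tA$ is $S$ plus a
combination of higher powers of $S$. Hence $L=\mathcal C(\tA,e_1)$ is unit lower
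triangular, $\tA=LSL^{-1}$ and $Le_1=e_1$, so that $\tG=LGL^*$. It follows that
\[
\frac{\det\hG}{\det G}=\det(\I+E),\qquad
E=\sum_{i+j\ge2q}b_{ij}p^{-i-j}(J^*)^iJ^j,\qquad J=G^{1/2}S^*G^{-1/2}.
\]
Under the isometry $G^{1/2}w\mapsto e_1^*e^{S^*t}w$, the matrix $J$ represents
differentiation on the polynomials of degree less than $k$ in $L^2$. By
\eqref{eq:frobenius}, $\norm J_F\le\pi^2k^2/4$. For $i+j\ge2$, both the modulus
of the trace and the Frobenius norm of $(J^*)^iJ^j$ are at most
$\norm J_F^{i+j}$. For small $\chi$, the estimate
$\log\det(\I+E)=\tr E+O(\norm E_F^2)$ and \eqref{eq:leading} thus give
\begin{equation}\label{eq:logdet}
\log\det(\I+E)=\frac{c_q}{p^{2q}}\Big(t_q-(-1)^q\sum_{j=0}^{2q}(-1)^jt_j\Big)
+O(\chi^{2q+1}),
\end{equation}
where
\[
t_j=\tr\big((J^*)^jJ^{2q-j}\big)
=\sum_{l<k}(2l+1)\int_0^1P_l^{(j)}P_l^{(2q-j)} .
\]
Here $t_0=0$. By \eqref{eq:legendre}, $P_l^{(j)}(1)=l^{2j}(1+O(1/l))/j!$. For
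$1\le j\le2q$, integration by parts and \eqref{eq:legendre} yield
\[
t_j+t_{j-1}=2\sum_{l<k}(2l+1)P_l^{(j-1)}(1)P_l^{(2q-j)}(1)
=\frac{2k^{4q}}{(2q)!}\binom{2q-1}{j-1}+O(k^{4q-1}).
\]
By induction and Pascal's rule,
$t_j=\frac{2k^{4q}}{(2q)!}\binom{2q-2}{j-1}+O(k^{4q-1})$. The alternating sum of
these binomial coefficients vanishes because $q\ge2$. Therefore
\eqref{eq:logdet} equals $\chi^{2q}(\alpha+O(1/k)+O(\chi))$, which proves the
lemma.
\end{proof}

\begin{theorem}\label{thm:lower-dim}
For each $q\ge2$ there are $c>0$ and $n_0$ with the following property. If
$n\ge n_0$ and $2^s\ge n_0$, then for all sufficiently small $\sigma>0$,
\[
\be_s(\sigma S,e_1)\ge c\min\big(2^{-s},\ n^{4q-2}\,2^{-2qs}\big).
\]
\end{theorem}

\begin{proof}
Let $k=\min(n,\lfloor\sqrt{\chi_0p}\rfloor)$ and $\chi=k^2/p$. If $n_0$ is large
enough, then Lemma~\ref{lem:determinant} applies. By \eqref{eq:equivariance}
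with $T=\diag(1,\sigma,\dots,\sigma^{n-1})$, and since $S$ is lower triangular,
the leading $k\times k$ minor of $\hG(\sigma S,e_1)$ is
$\sigma^{k(k-1)}\det\hG^{(k)}$.

Suppose that $\hG(\sigma S,e_1)=G(\sigma H,b)$, where $\norm{H-S}$ and
$\norm{b-e_1}$ are at most $\beta\le1$. Let $\Pi$ select the first $k$
coordinates. By the integral formula for Gram determinants, the same minor is
\[
\frac1{k!}\int_{[0,1]^k}
\det\big[\,\Pi e^{\sigma Ht_1}b\ \cdots\ \Pi e^{\sigma Ht_k}b\,\big]^2
\dif t_1\cdots\dif t_k .
\]
Expand the exponentials. Terms in which a power of $H$ is repeated vanish, so
the determinant in the integrand is
\[
\sigma^{k(k-1)/2}\Big(\det V\,\det\big[t_j^{i-1}/(i-1)!\big]_{i,j=1}^k
+O(\sigma)\Big),\qquad V=\Pi\,[\,b\ \ Hb\ \cdots\ H^{k-1}b\,],
\]
uniformly in $H$, $b$ and $t_1,\dots,t_k$. Hence
$\det\hG^{(k)}=(\det V)^2\det G^{(k)}+O(\sigma)$. By Hadamard's inequality,
$(\det V)^2\le(1+\beta)^{k(k+1)}\le e^{2k^2\beta}$. Since $\alpha,\chi\le1$,
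Lemma~\ref{lem:determinant} now shows that
\[
\liminf_{\sigma\to0}\be_s(\sigma S,e_1)\ge\frac{\alpha\chi^{2q}}{4k^2}.
\]
If $k=n$, the right-hand side is $\frac\alpha4n^{4q-2}p^{-2q}$. Otherwise
$\chi\ge\chi_0/4$ and $k^2\le p$, so it is at least
$\frac\alpha4(\chi_0/4)^{2q}/p$.
\end{proof}

Let $q\ge2$, $n\ge n_0$ and $u\le c/n^2$. If a fixed $s$ with $2^s\ge n_0$ gives
\eqref{eq:classical} for all pairs with $\norm A\le1$, then
Theorem~\ref{thm:lower-dim} forces
\[
2^s\ge\min\big(c/u,\ (c/u)^{1/(2q)}n^{2-1/q}\big)=(c/u)^{1/(2q)}n^{2-1/q}.
\]
On the other hand, $\zeta_q$ is of order $u^{1/(2q)}$ for fixed $q$, so
Theorem~\ref{thm:main} only requires $2^s$ to be of order $u^{-1/(2q)}n^2$. In
this range, the number of doublings is therefore optimal up to an additive term
$q^{-1}\log_2n+O(1)$, where the constant depends only on $q$.

\section{Consequences for the design of the algorithm}\label{sec:design}
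The coefficient tables and the recursion of \cite{ST} need no modification.
Only the choice of $s$ is affected, and it depends on the guarantee that is
wanted. The following applies to $q=13$ and $u=2^{-53}$, with all rules stated
in the spectral norm. Any upper bound for $\norm A$, such as
$(\norm A_1\norm A_\infty)^{1/2}$, may be used in its place.

\paragraph{Normwise accuracy.}
The condition $2^s\ge\norm A/4.1$ gives the first part of
Theorem~\ref{thm:dimension-free} and the bound \eqref{eq:normwise}, and
$2^s\ge\norm A/3$ gives the backward error in $(A,BB^*)$ as well. Either
condition saves at least one doubling compared with $2^s\ge\norm A/1.5$ whenever
the latter calls for any.

\paragraph{Backward error in $(A,B)$.}
Here $s$ is taken as the least non-negative integer that satisfies
\eqref{eq:simple-rule} with $\zeta_{13}$ replaced by $4.1$, or \eqref{eq:rule}
if the eigenvalues are available. The value $s_0$ used in \cite{ST} satisfies
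$2^{s_0}\ge\max(1,\norm A/1.5,(n-1)/13)$. Thus $n\le14\cdot2^{s_0}$, and the
right-hand side of \eqref{eq:simple-rule} is at most $39.5\,n\,2^{s_0}$. It
follows that $s\le s_0+\lceil\log_2(10n)\rceil$. For instance, $n=10$ and
$\norm A=10$ give $s_0=3$ and $s=7$. No separate rank condition is needed,
because the controllable subspace is preserved by
Proposition~\ref{prop:loewner}.

\section{Conclusions}\label{sec:conclusions}
Under the explicit scaling condition \eqref{eq:rule}, the approximant of
\cite{ST} has been shown to be the exact Gramian of a nearby time-invariant
pair, however ill-conditioned the Gramian is. For $q=13$ in double precision,
this costs at most $\lceil\log_2(10n)\rceil$ additional doublings, and the lower
bounds show that a logarithmic number of them is needed when the tolerance is
small relative to $n^{-2}$. If only normwise accuracy is wanted, then the norm
thresholds of \cite{ST} can instead be relaxed for $2\le q\le21$.

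All of these statements concern truncation errors. Rounding errors accumulate
during the doubling phase and may dominate the error in the smallest
eigenvalues. They have not been analyzed here, and no numerical experiments are
reported. The gap between $n^{2-1/q}$ and $n^2$ also remains open.

\end{document}
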